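# Incomplete and Imbalanced Data Streams Are Harder Than Either Alone: A Tight Computational Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online learners for incomplete and imbalanced data streams aim at a high F-measure when the observed features change arbitrarily and positive instances are rare. This paper determines how much computation that aim requires. Suppose that there are $d$ features, that a fraction $\pi$ of the instances is positive, and that every occurring feature set has its own almost perfect linear classifier with margin $\gamma$. We give an online algorithm that reaches F-measure $0.9$ in time $d^{O(\log(1/\pi)/\sqrt\gamma)}$. Our main theorem shows that this exponent is optimal in all three parameters, up to logarithmic factors, under the near-exponential hardness of Learning With Errors. The lower bound holds for all algorithms, even those that only reach F-measure $4\sqrt\pi$. At a constant margin, therefore, incompleteness and imbalance can each be handled in polynomial time, but their combination cannot. G-mean remains polynomial on the same streams. Under the module version of the assumption, the constant-margin lower bound also holds for perfectly separable streams.**

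***Index Terms*—Computational hardness, data streams, F-measure, imbalanced data, incomplete feature spaces, online learning.**

## I. Introduction

In disease screening, intrusion detection and sensor monitoring, each record carries only some of the possible measurements, and the class of interest is rare. You et al. [1] posed the problem of learning online under both conditions. Their OLI²DS algorithm takes linear time per instance and targets the F-measure through dynamic costs.

Their analysis compares the learner with one weight vector, restricted to the observed features. This benchmark can be weak. For example, a feature that cancels the noise in another feature should lose its weight when the other is absent. With a separate classifier for each feature set, the natural question becomes the following. *If every feature set that occurs suffices for accurate linear classification, can an efficient learner attain a high F-measure?*

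We show that the answer is negative under lattice assumptions, and that the cause is the interaction of the two conditions. The necessary and sufficient running time $W$ satisfies

$$\log W=\widetilde\Theta(K),\qquad K=\frac{\log d\cdot\log(1/\pi)}{\sqrt\gamma}.\tag{1}$$

Logarithms are binary, and $\widetilde\Theta$ hides powers of $\log K$. Corollary 2 gives the precise statement.

**TABLE I. Total time to reach a score of 0.9 at margin $\gamma=1/20$**

| Features | Classes | Metric | Time |
|---|---|---|---|
| complete | imbalanced | F-measure | $O(d/\pi)$, by the Perceptron |
| incomplete | balanced | F-measure | $d^{O(1)}$ |
| incomplete | imbalanced | G-mean | $d^{O(1)}/\pi$ |
| incomplete | imbalanced | F-measure | $d^{\widetilde\Theta(\log(1/\pi))}$ |

The contributions are as follows.

1. We give an algorithm with an error bound for each class, valid for arbitrary sequences of feature sets and labels (Theorem 1).
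2. We prove a matching lower bound by reduction from Learning With Errors (Theorem 2). It holds without concept drift and with features missing completely at random.
3. We show that, at a constant margin, the F-measure stays near zero even when every feature set has a perfect classifier (Theorem 3).

## II. Related Work

### A. Learning From Incomplete Feature Spaces

Stream learners have been designed for growing [2], evolving [3] and arbitrarily varying [1], [4] feature spaces. Rostamizadeh et al. [5] introduced regret against comparators that depend on the observed feature set. They showed that unrestricted dependence forces regret exponential in $d$ when the instances are adversarial. That obstruction is statistical, and it uses data that are unrelated across feature sets. Our instances come from one fixed distribution. Hazan et al. [6] obtained efficient algorithms under a low-rank assumption. Sample sizes for pattern-specific predictors are studied in [7], [8].

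The closest work is by Kou, Wang and Meka [9]. They train on independently erased examples and predict on complete ones. At constant accuracy, their sample complexity is $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$. For error $\varepsilon$, their upper bound has a factor $\log(1/\varepsilon)$ in the exponent, while their lower bound does not.

In comparison, we predict on incomplete instances with arbitrary feature sets. Our barrier is computational, and we prove that the logarithmic factor is necessary in this model. Our algorithm uses the Chebyshev acceleration found in [9], [10], together with a standard sum-of-squares relaxation.

### B. Imbalance Learning

Busa-Fekete et al. [11] and Kotłowski et al. [12] optimize the F-measure and related metrics online, given a good estimator of class probabilities. Our lower bound implies that, on incomplete streams, obtaining a sufficiently accurate estimator can itself be intractable.

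### C. Hardness of Learning

Lattice assumptions [13], [14] give hardness for intersections of halfspaces [15] and for agnostic learning of halfspaces [16]. Those problems are hard with complete data, whereas the Perceptron solves ours on any fixed feature set.

Our construction borrows two tools. The first is the polynomial protocol for inner products of Aaronson and Wigderson [17], which Abboud et al. [18] used to create approximation gaps. The second is additive randomization, as in private simultaneous message protocols [19]. The new step is to realize such a protocol inside a stream, with the imbalance ratio paying for the length of its proof.

## III. Problem Settings

### A. Definition Settings

**Definition 1 (Incomplete stream).** A stream consists of distributions $P_+,P_-$ on $\mathbb R^d$, $d\ge2$, and a sequence of *masks* $S_t\subseteq[d]$ and labels $y_t\in\{\pm1\}$. Given this sequence, the instances $x_t\sim P_{y_t}$ are independent. In round $t$, the learner sees $S_t$ and the restriction of $x_t$ to $S_t$. It predicts a label and then receives $y_t$.

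The stream is *stationary with imbalance ratio* $\pi\le1/2$ if the pairs $(S_t,y_t)$ are i.i.d., $S_t$ is independent of $y_t$, and $\Pr(y_t=+1)=\pi$.

**Definition 2 (Separability).** Let $0<\gamma\le1$. A stream is $(\gamma,\eta_+,\eta_-)$-*separable* if every mask $S$ that can occur has a vector $w_S$ with $\|w_S\|\le1/\gamma$ such that, for both labels $y$ and $x\sim P_y$,

$$\|x_S\|\le1\ \text{ and }\ y\langle w_S,x_S\rangle\ge-1\ \text{ a.s.},\qquad \Pr\big(y\langle w_S,x_S\rangle<1\big)\le\eta_y.$$

Thus the errors of $w_S$ are confined to its margin band. Let $\mathcal C(d,\pi,\gamma,\eta)$ be the class of stationary $(\gamma,\eta,\eta\pi)$-separable streams with imbalance ratio $\pi$. The case $\eta=0$ is ordinary separability with margin $\gamma$ on every mask.

**Definition 3 (Metrics).** Let $TP,FP,FN,TN$ be the expected confusion counts over $T$ rounds. Then

$$F=\frac{2TP}{2TP+FP+FN},\qquad G=\sqrt{\frac{TP}{TP+FN}\cdot\frac{TN}{TN+FP}}.$$

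A learner *reaches* a level on a class in time $W$ if, for some horizon $T\le W$, it uses total time at most $W$ and meets that level on every stream of the class. Learners know the parameters of the class. They may be randomized and need not be linear.

### B. Hardness Assumptions

Let $q$ be the least prime with $q\ge n^3$, so that $q\le2n^3$.

**Definition 4 (Learning With Errors [13]).** In $\mathrm{LWE}_n$, a secret $s\in\mathbb F_q^n$ is uniform. A sample is $(\alpha,\langle s,\alpha\rangle+\xi\bmod q)$, with $\alpha$ uniform and $\xi\sim N(0,n^2)$.

**Definition 5 (Module version [14]).** Let $\ell$ be a power of two, $n=m\ell$, and $R=\mathbb F_q[X]/(X^\ell+1)$. The problem $\mathrm{MLWE}_{m,\ell}$ is defined in the same way, with $s,\alpha\in R^m$ and independent noise on each coefficient.

To *break* either problem is to distinguish its samples from uniform ones with advantage at least $1/n$, using as many samples as time allows. The best known attacks take time $2^{\Omega(n)}$; see [20] for LWE. *Near-exponential hardness* is the assumption that time $2^{n/\operatorname{polylog}n}$ is necessary for all large $n$.

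### C. Challenges

*Challenge I. A mask may never recur.* The learner must assemble its classifier from instances that each revealed only part of the current mask.

*Challenge II. Margins expose information.* Low-degree moments of the data are learnable. A hard stream must hide its classifiers from these moments while keeping a constant margin.

## IV. The Algorithm

### A. Learning From Incomplete Feature Spaces

Write $z=yx$, and fix integers $k,N$. For each class $y$ and each monomial in $z$ of degree at most $2k$, the learner averages the monomial over the first $N$ rounds of class $y$ in which all its variables are observed.

Class $y$ is *ready* for $S$ if these averages are complete for all monomials in the variables of $S$. By linearity, they then give an estimate $\widehat E_yf$ of $E_{x\sim P_y}f(yx_S)$ for every polynomial $f$ of degree at most $2k$.

### B. Learning From Incomplete and Imbalanced Streams

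Let $v(z)$ list the monomials of degree at most $k$ in the variables of $S$. Consider $f=v^\top Qv$ and $g=v^\top Q'v$, where $Q,Q'$ are positive semidefinite with trace at most $\Lambda$. The learner minimizes the convex function

$$\Phi(Q,Q')=\sum_{y=\pm1}\big(\widehat E_yf-\eta_y\big)_++\big\|f(z)+f(-z)-1-g(z)\big\|_1,\tag{2}$$

where $\|\cdot\|_1$ sums the absolute values of the coefficients. The first term makes $f$ small on correctly signed instances of each class. The second prevents $f$ from being small on both signs of one instance.

### C. Algorithm Design

**Algorithm 1**

```
Input: k, N, Λ, η+, η−, accuracy δ
for t = 1, 2, ... do
    Receive S_t and the observed vector x
    if both classes are ready for S_t then
        Minimize (2) to within δ/10, obtaining f
        Predict +1 with probability min{1, f(−x)}
    else if exactly one class is ready then predict that class
    else predict −1
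    Receive y_t and update the unfinished averages of class y_t
end for
```

## V. Theoretical Analysis

We first bound the errors of Algorithm 1 and then show that its running time is essentially optimal. The proofs of Lemma 1 and of the theorems are in the Supplement.

**Lemma 1.** *For $0<\gamma\le1$ and $0<\delta\le1/2$, there is a polynomial $f_0\ge0$ on $\mathbb R$ of degree $2k$, with $k=\Theta(\gamma^{-1/2}\log(1/\delta))$, such that*

$$f_0\ge1\text{ on }(-\infty,0],\qquad f_0\le1+\delta\text{ on }[-\gamma,\gamma],\qquad f_0\le\delta\text{ on }[\gamma,1].$$

**Theorem 1.** *For $0<\delta\le1/2$, the parameters of Algorithm 1 can be chosen so that the following holds with $\Gamma=d^{O(\log(1/\delta)/\sqrt\gamma)}$. Each round takes time at most $\Gamma$. On every $(\gamma,\eta_+,\eta_-)$-separable stream with $T_y$ rounds of class $y$, the expected number of mistakes on class $y$ is at most*

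$$(\eta_y+\delta)T_y+\Gamma.$$

The sequence of masks and labels is arbitrary, so the class ratio may change freely over time.

**Corollary 1.** *On $\mathcal C(d,\pi,\gamma,\eta)$ with $\eta\le0.01$, Algorithm 1 reaches $F\ge0.9$ in time $2^{O(K)}$ and $G\ge0.9$ in time $d^{O(1/\sqrt\gamma)}/\pi$.*

*Proof.* Take $T=\lceil100\Gamma/\pi\rceil$. Then $1-F\le(FP+FN)/(\pi T)\le2\eta+\delta/\pi+0.02$, and $1-G\le\eta+\delta+0.01$. Choose $\delta=\pi/50$ for the first claim and $\delta=1/50$ for the second. ∎

Put $L=\log K$. Call $(d,\pi,\gamma)$ *admissible* if $\gamma\le1/20$ and $\min\{\log d,\log(1/\pi)\}\ge L^3$. The next theorem is the main result.

**Theorem 2.** *Fix $\eta>0$, and let $(d,\pi,\gamma)$ be admissible with $K$ sufficiently large. There is an $n$ with $K/L^4\le n\le K$ for which the following holds. Suppose that a learner, in time $W\le2^K$, reaches either*

*(a) $F\ge4\sqrt\pi$ on $\mathcal C(d,\pi,\gamma,\eta)$, or*

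*(b) error rate at most $\pi$ on the balanced, perfectly separable class $\mathcal C(d,1/2,\gamma,0)$.*

*Then $\mathrm{LWE}_n$ can be broken in time $W(d/\pi)^{O(1)}$.*

Part (b) shows that the exponent in Theorem 1 is tight even for $\eta_+=\eta_-=0$.

In part (a), the distributions of the masks and of the positive class are public. The obstruction is purely computational. The hard family has only $q^n$ members, so weighted majority [21] over their classifiers makes $O(\eta\pi T+n\log q)$ expected mistakes.

**Corollary 2.** *Fix $0<\eta\le0.01$.*

*(i) Assume that LWE is near-exponentially hard. For admissible parameters, the least time $W$ needed to reach $F\ge0.9$ on $\mathcal C(d,\pi,\gamma,\eta)$ satisfies*

$$K/\operatorname{polylog}K\ \le\ \log(Wd/\pi)\ \le\ O(K).$$

*The same holds for the target $F\ge4\sqrt\pi$.*

*(ii) Assume only that breaking $\mathrm{LWE}_n$ takes time $2^{n^c}$ for some $c>1/2$. Then no learner reaches $F\ge4/\sqrt d$ on $\mathcal C(d,1/d,1/20,\eta)$ in time polynomial in $d$.*

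*Proof.* Part (i) combines Corollary 1 and Theorem 2. In (ii) we have $K=\Theta(\log^2d)$, so $d^{O(1)}\le2^{\sqrt n\operatorname{polylog}n}$. ∎

The classifiers behind Theorem 2(a) miss a vanishing fraction of the positives. At a constant margin, this imperfection can be removed.

**Theorem 3.** *Let $(d,\pi,1/20)$ be admissible with $K$ sufficiently large. There are $m,\ell$ with $K/L^4\le m\ell\le K$ for which the following holds. If a learner reaches $F\ge4\sqrt\pi$ on $\mathcal C(d,\pi,1/20,0)$ in time $W\le2^K$, then $\mathrm{MLWE}_{m,\ell}$ can be broken in time $W(d/\pi)^{O(1)}$.*

The product in (1) arises as follows. The mask encodes an LWE vector $\alpha$. A negative instance carries a random claim about $\langle s,\alpha\rangle$ and a random proof of that claim. When the proof is accepted, the instance looks positive to anyone who does not know $s$.

- One feature can depend on about $\log d$ bits of $\alpha$.
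- A proof of about $\log(1/\pi)$ bits is guessed often enough for the accepted negatives to swamp the positives.
- A classifier with margin $\gamma$ can check a sum of about $\gamma^{-1/2}$ terms.

The dimension of the inner product that can be verified is the product of these three quantities.

## VI. Conclusion

Under lattice assumptions, the imbalance ratio enters the exponent of the running time once feature spaces are arbitrarily incomplete. This happens for the F-measure, which needs a false positive rate of order $\pi$, and does not happen for G-mean. An efficient method with an F-measure guarantee must therefore restrict the masks, the data, or the comparator, as the analysis in [1] does.

Two questions remain open. Our hard masks are correlated across features, so independent erasures are not covered. Also, for the F-measure on perfectly separable imbalanced streams, we determine the exponent only at a constant margin.

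## Supplement: Derivations and Proofs

### S1. Proof of Lemma 1

Let $a=\lceil\gamma^{-1/2}\rceil$, let $\mathrm{Ch}_a$ be the Chebyshev polynomial of degree $a$, and put $\sigma(t)=\mathrm{Ch}_a(1+\gamma-t)$. Then:

- on $[\gamma,1]$, $|\sigma|\le1$;
- on $[-\gamma,\gamma]$, $1\le\sigma\le\cosh(2a\sqrt\gamma)\le\cosh4<28$;
- on $(-\infty,0]$, $\sigma\ge1+a^2\gamma\ge2$.

For an integer $b\ge1$, define the increasing polynomial

$$I(s)=\int_0^s\Big(1-\frac{(u-3/2)^2}{900}\Big)^{2b}du.$$

The integrand is at most $(1-1/3600)^{2b}$ on $[-1,1]\cup[2,28]$, and at least $(1-1/14400)^{2b}$ on $[5/4,7/4]$. Hence $\rho=(1-1/3600)^{2b}/I(2)$ is at most $2e^{-\Omega(b)}$.

The polynomial $I/I(2)$ has absolute value at most $\rho$ on $[-1,1]$. It lies in $[0,1+26\rho]$ on $[1,28]$, and it is at least $1$ on $[2,\infty)$. Take $f_0=(I(\sigma)/I(2))^2$ with $b=\Theta(\log(1/\delta))$. ∎

### S2. Proof of Theorem 1

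Apply Lemma 1 with accuracy $\delta'=\delta/10$. This fixes $k$. Let $M=(d+1)^k$, so that there are at most $M$ monomials of degree at most $k$, and at most $M^2$ of degree at most $2k$.

*A good solution exists.* Both $f_0(t)$ and $f_0(t)+f_0(-t)-1$ are nonnegative on $\mathbb R$. Each is therefore a sum of two squares of polynomials of degree at most $k$.

The coefficients of a polynomial of degree $O(k)$ are at most $2^{O(k)}$ times its maximum modulus on $[0,1]$. Apply this first to $f_0$ and then to the four polynomials being squared. All their coefficients are $2^{O(k)}$.

Substitute $t=\gamma\langle w_S,z\rangle$, noting that $\|\gamma w_S\|_1\le\sqrt d$. This gives matrices $Q,Q'$ of trace at most $\Lambda=d^{O(k)}$ for which the last term of (2) is zero. Since $t\in[-\gamma,1]$ almost surely, this solution has $E_yf\le\eta_y+2\delta'$.

*Rounds with both classes ready.* Every feasible $f$ has $\|f\|_1\le B:=M\Lambda$. Let $\zeta$ be the largest error among the averages used in the round. Each is an average of $N$ i.i.d. variables in $[-1,1]$, so $E\zeta\le2M^2/\sqrt N$. The solution above has $\Phi\le4\delta'+2B\zeta$. The computed solution therefore has $\Phi\le5\delta'+2B\zeta$.

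Let $\epsilon$ be the last term of (2) at the computed solution. On the unit ball, $f\ge0$ and $f(z)+f(-z)\ge1-\epsilon$. If $y=-1$, the probability of a mistake is at most $f(-x)=f(z)$. If $y=+1$, it is $(1-f(-z))_+\le f(z)+\epsilon$. Given the past, the probability of a mistake is thus at most

$$\widehat E_yf+B\zeta+\epsilon\ \le\ \eta_y+\Phi+B\zeta\ \le\ \eta_y+5\delta'+3B\zeta.$$

For $N=\lceil(12BM^2/\delta)^2\rceil$, the expectation of this bound is at most $\eta_y+\delta$.

*Other rounds.* A mistake occurs only if the true class is not ready. The round then advances an unfinished average of that class. This happens at most $NM^2$ times per class.

*Running time.* The feasible set has diameter $O(\Lambda)$, and $\Phi$ is $M^{O(1)}$-Lipschitz. Projected subgradient descent therefore takes time $(M\Lambda/\delta)^{O(1)}$. Since $1/\delta\le2^{O(k)}$, both this time and $NM^2$ are $d^{O(k)}$. ∎

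### S3. Parameters and the Distinguishing Step

Theorems 2 and 3 use the parameters

$$m=\Big\lfloor\frac{\log d}{12L}\Big\rfloor,\qquad r=\max\big\{1,\lfloor(336L\gamma)^{-1/2}\rfloor\big\},\qquad n=m\ell r,$$

where $\ell$ is the largest power of two not exceeding $\log(1/\pi)/(192L^2)$. For large $K$, admissibility gives $m,\ell\ge1$. Moreover $n=\Omega(K/L^{7/2})$, so $K/L^4\le n\le K$.

Put $\lambda=\lceil\log q\rceil\le4L$, $J=4\ell<q$, and $H=(q-1)/2$. The choice of $\ell$ ensures

$$2^{-6\ell\lambda^2}\ge\sqrt\pi.\tag{3}$$

Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than $2\ell$. A nonzero member of $\mathcal P$ is nonzero at more than half of the points $1,\dots,J$.

**Lemma 2.** *Consider i.i.d. rounds in which the observation has law $\nu_y$ given the label $y$.*

*(a) If $\Pr(y=+1)=\pi\le1/2$ and $\nu_-\ge\sqrt\pi\,\nu_+$ as measures, then every learner has $2TP-4\sqrt\pi\,FP\le0$.*

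*(b) If the labels are uniform and $\nu_+,\nu_-\ge\sqrt\pi\,\nu$ for a probability measure $\nu$, then every learner has error rate at least $\sqrt\pi/2$.*

*Proof.* Condition on the past. For (a), let $a$ be the probability of predicting $+1$ under $\nu_+$. The round contributes $\pi a$ to $TP$ and at least $\sqrt\pi a/2$ to $FP$. For (b), define $a$ under $\nu$. The error probability is at least $\frac12\sqrt\pi a+\frac12\sqrt\pi(1-a)$. ∎

Each reduction below is a simulator that produces one round from fresh samples in expected time $(d/\pi)^{O(1)}$. We will verify two properties.

- **Genuine samples.** For every fixed secret, the simulator produces a stream of the required class, conditionally on all rounded noise terms having absolute value at most $n^2$.
- **Uniform samples.** The simulated rounds satisfy the hypothesis of Lemma 2.

These properties suffice. The Gaussian noise has variance at most $2n^2$. Over $W\le2^K$ rounds, the conditioning therefore fails with probability at most $Wn^{O(1)}e^{-n^2/4}$. This is $o(\pi^2)$, because $\log(1/\pi)\le K\le n^{1.1}$.

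Since $TP+FN=\pi T$, the guarantee $F\ge4\sqrt\pi$ implies

$$(2TP-4\sqrt\pi\,FP)/T\ \ge\ 4\pi^{3/2}.$$

The realized value of the left side lies in $[-1,2]$, and on uniform samples its mean is at most zero. By Hoeffding's inequality, $O(\pi^{-3})$ independent runs distinguish the two cases with advantage $0.8$. For Theorem 2(b), use the realized error rate, whose means differ by at least $\sqrt\pi/2-\pi-o(\pi^2)$. A learner that exceeds its time bound is stopped and predicts $-1$ thereafter.

### S4. Proof of Theorem 2

**Step 1: Arrays that carry an inner product.** Let $\mathcal Z$ be the linear space of arrays $z\in\mathbb F_q^{J\times r}$ for which some $p\in\mathcal P$ satisfies

$$\sum_{g=1}^rz_{jg}=p(j),\qquad j=1,\dots,J.$$

This $p$ is unique. Let $\operatorname{val}(z)$ be its coefficient of $X^{\ell-1}$. The map $\operatorname{val}:\mathcal Z\to\mathbb F_q$ is linear and onto.

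Cut $\alpha\in\mathbb F_q^n$ into $rm$ blocks of length $\ell$. Read the blocks as coefficient lists of polynomials $\alpha_{gi}$, for $g\le r$ and $i\le m$. Do the same for $s$, reversing each block. Then $\langle s,\alpha\rangle$ is the coefficient of $X^{\ell-1}$ in $\sum_{g,i}s_{gi}\alpha_{gi}$.

Define the *symbols* $v_{jg}=(\alpha_{gi}(j))_{i\le m}\in\mathbb F_q^m$. For $\rho\in\mathcal Z$, define the *table*

$$Z_{jg}(v)=\sum_{i=1}^ms_{gi}(j)\,v_i+\rho_{jg},\qquad v\in\mathbb F_q^m.\tag{4}$$

The table does not depend on $\alpha$. Call it *live with offset $o$* if $\rho$ is uniform subject to $\operatorname{val}(\rho)=o$. In that case the *visible array* $z=(Z_{jg}(v_{jg}))_{j,g}$ is uniform in $\mathcal Z$ subject to

$$\operatorname{val}(z)=\langle s,\alpha\rangle+o.\tag{5}$$

**Step 2: A linear test.** Write $\mathrm{bit}_c$ for the $c$-th binary digit of an element of $\{0,\dots,q-1\}$. The *profile* of a row $(a_1,\dots,a_r)$ is the vector $(\sum_g\mathrm{bit}_c(a_g))_{0\le c<\lambda}$. It determines the sum of the row.

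Let $\tau$ be a most likely profile of a uniform row with sum zero in $\mathbb F_q$. Its probability is at least $(r+1)^{-\lambda}$. Let $\mathcal Z_0\subseteq\mathcal Z$ consist of the arrays all of whose rows have profile $\tau$.

For uniform $z\in\mathcal Z$, the polynomial $p$ is zero with probability $q^{-2\ell}$. Given this event, the rows are independent uniform rows with sum zero. By (3),

$$\Pr(z\in\mathcal Z_0)\ \ge\ q^{-2\ell}(r+1)^{-\lambda J}\ \ge\ 2^{-6\ell\lambda^2}\ \ge\ \sqrt\pi.\tag{6}$$

Call a table *idle* if $Z_{jg}(v)=z_{jg}$ for all $v$, where $z$ is uniform in $\mathcal Z_0$.

For $r\ge2$, let $D(z)$ be the sum of the squared distances of the row profiles from $\tau$. Expanding the squares gives

$$D(z)=\sum_{j,c,g,g'}\Big[\mathrm{bit}_c(z_{jg})\,\mathrm{bit}_c(z_{jg'})-\frac{2\tau_c}{r}\,\mathrm{bit}_c(z_{jg})+\frac{\tau_c^2}{r^2}\Big].\tag{7}$$

For every index $(j,c,g,g',v,v')$, a table supplies three Boolean *test features*:

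$$\mathrm{bit}_c(Z_{jg}(v))\,\mathrm{bit}_c(Z_{jg'}(v')),\qquad\mathrm{bit}_c(Z_{jg}(v)),\qquad1.$$

The mask of $\alpha$ reveals those with $v=v_{jg}$ and $v'=v_{jg'}$. By (7), $D$ is a linear function of the $3J\lambda r^2$ revealed features, with coefficients of absolute value at most $2$.

For $r=1$, we have $\mathcal Z_0=\{0\}$. In this case use the test features $\mathbf 1\{Z_{j1}(v)\ne0\}$ instead. The mask reveals the $J$ features with $v=v_{j1}$, and $D$ is their sum.

In both cases, every row with a nonzero sum contributes at least $1$ to $D$. Hence

$$D\ge0,\qquad D=0\text{ on }\mathcal Z_0,\qquad D(z)\ge J/2\ \text{ if }\operatorname{val}(z)\ne0.\tag{8}$$

**Step 3: The stream for part (a).** Fix $s$. Masks are generated by uniform vectors $\alpha$. Independently of its mask, each instance draws a uniform $u\in\{0,\dots,q-1\}$ and a rounded $N(0,n^2)$ variable $e$, conditioned on $|e|\le n^2$.

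- A negative instance has a live table with offset $e-u$.
- A positive instance has an idle table.

Besides its test features, an instance has a constant feature and a one-hot encoding of its *tag* $\lfloor u/n^2\rfloor$. These are always observed. Even with two tables, the number of features is at most

$$6J\lambda r^2q^{2m}+2n+2\ \le\ q^{2m+1}\ \le\ d.$$

Any remaining features are never observed.

Put $\theta=\langle s,\alpha\rangle$. Call a tag *bad* if it is the tag of a residue within cyclic distance $n^2$ of $\theta$. At most four tags are bad. For this mask, use the linear score

$$1-2\cdot\mathbf 1\{\text{tag is bad}\}-\frac4J\,D(z).\tag{9}$$

A negative instance with $\operatorname{val}(z)\ne0$ scores at most $-1$, by (8). If $\operatorname{val}(z)=0$, then (5) gives $u=\theta+e$. The tag is then bad, and the score is again at most $-1$.

A positive instance scores $1$ unless its tag is bad, in which case it scores $-1$. This exception has probability at most $4n^2/q\le4/n\le\eta$.

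It remains to check the norms. Let $V$ be the number of revealed test features. Scale the test features by $(3V)^{-1/2}$ and the other features by $3^{-1/2}$, so that $\|x_S\|\le1$. The constant and the tags contribute at most $3+48=51$ to $\|w_S\|^2$. Allowing for two tables, as needed in Step 5, we get:

- if $r=1$, then $\|w_S\|^2\le48(V/J)^2+51\le243<20^2$;
- if $r\ge2$, then $\|w_S\|^2\le192(V/J)^2+51\le(84\lambda r^2)^2\le\gamma^{-2}$.

The stream therefore belongs to $\mathcal C(d,\pi,\gamma,\eta)$.

**Step 4: Simulation.** Given a sample with first component $\alpha$, round its second component to $\beta\in\mathbb F_q$. Draw a label and a uniform $u$. For a negative label, draw $z\in\mathcal Z$ uniformly subject to $\operatorname{val}(z)=\beta-u$. For a positive label, draw $z$ uniformly from $\mathcal Z_0$. Output the mask of $\alpha$ and the revealed features, which are functions of $z$ and $u$.

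The simulator never uses $s$. It finds $\tau$ by dynamic programming over the at most $(r+1)^\lambda\le1/\pi$ profiles, and it samples $\mathcal Z_0$ row by row by rejection.

On genuine samples, $\beta=\theta+e$. By (5), the output has the law described in Step 3.

On uniform samples, the array of a negative instance is uniform in $\mathcal Z$ and independent of $(\alpha,u)$. Conditioned on $z\in\mathcal Z_0$, a negative observation thus has exactly the law of a positive one. By (6), $\nu_-\ge\sqrt\pi\,\nu_+$. Section S3 now proves part (a).

**Step 5: Part (b).** Use uniform labels and two tables, with visible arrays $z^-$ and $z^+$.

- For a negative instance, the first table is live with offset $e-u$, and the second is idle.
- For a positive instance, the first table is idle, and the second is live with offset $e+H-u$.

In (9), replace $D(z)$ by $D(z^-)-D(z^+)$. Negative instances score at most $-1$, as before. A positive instance with $\operatorname{val}(z^+)\ne0$ scores at least $1$, by (8). Otherwise $u=\theta+e+H$, which is at distance more than $2n^2$ from $\theta$. Its tag is not bad, so its score is again at least $1$. The stream therefore belongs to $\mathcal C(d,1/2,\gamma,0)$.

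Simulate the live array with value $\beta-u$ or $\beta+H-u$, according to the label. On uniform samples, the live array is uniform in $\mathcal Z$ and independent of $(\alpha,u)$. Conditioned on its lying in $\mathcal Z_0$, the observation has the same law $\nu$ in both classes. By (6), Lemma 2(b) applies. ∎

### S5. Proof of Theorem 3

Here $r=1$ and $n=m\ell$. The idea is to replace the bad tags by one hidden polynomial $p^*$, which the positives always avoid.

Identify elements of $R$ with polynomials of degree less than $\ell$. For $p\in\mathcal P$, now let $\operatorname{val}(p)=p\bmod(X^\ell+1)\in R$. Put $h=2\lambda$. Arrange the $2\ell\lambda$ binary digits of $p$ into elements $\operatorname{enc}_1(p),\dots,\operatorname{enc}_h(p)\in R$ with coefficients in $\{0,1\}$. This encoding is injective.

The noise terms $e_i,e_i'\in R$ below are independent. Their coefficients are independent rounded $N(0,2n^2)$ variables, conditioned to have absolute value at most $n^2$.

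**Step 1: Masks.** Fix secrets $s_0,\dots,s_h\in R^m$. Draw uniform $\alpha\in R^m$ and $p^*\in\mathcal P$, and set

$$b_0=\langle s_0,\alpha\rangle+e_0-\operatorname{val}(p^*)-H,\qquad b_i=\langle s_i,\alpha\rangle+e_i+H\operatorname{enc}_i(p^*)\quad(i\ge1).$$

For $j\le J$, let the symbol $v_j\in\mathbb F_q^{m+h+1}$ list the evaluations at $j$ of all components of $(\alpha,b)$. Features come in groups indexed by pairs $(j,v)$. The mask reveals the groups $(j,v_j)$ and a constant feature.

The mask determines $(\alpha,b)$ by interpolation. Since $2n^2<H$, the mask and the secrets together determine $p^*$.

**Step 2: Instances.** Write $s_i\cdot\alpha$ for the inner product computed in $\mathbb F_q[X]$, without reduction. Together with a mask, an instance defines polynomials $p_0,\dots,p_h\in\mathcal P$ as follows.

- *Negative.* Draw $p_0$ uniformly. For $i\ge1$, draw $\rho_i\in\mathcal P$ uniformly subject to $\operatorname{val}(\rho_i)=e_i'+H\operatorname{enc}_i(p_0)$, and put $p_i=s_i\cdot\alpha-b_i+\rho_i$.
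- *Positive.* Put $p_1=\dots=p_h=0$. Draw $\rho_0\in\mathcal P$ uniformly subject to $\operatorname{val}(\rho_0)=e_0'$, and put $p_0=s_0\cdot\alpha-b_0+\rho_0$.

Each value $p_i(j)$ depends on the mask only through $v_j$. It is therefore defined for every possible symbol $v$, using randomness that is independent of the mask.

Group $(j,v)$ consists of the one-hot encoding of $p_0(j)$ and the indicator that $(p_1(j),\dots,p_h(j))\ne0$. By admissibility, there are at most $q^{m+h+3}\le d$ features.

Let $\Delta_i=e_i'-e_i$. The polynomials that contain a term $\rho_i$ are conditionally independent and uniform subject to

$$\begin{aligned}\text{negative:}\quad&\operatorname{val}(p_i)=\Delta_i+H\big(\operatorname{enc}_i(p_0)-\operatorname{enc}_i(p^*)\big)\quad(i\ge1),\\ \text{positive:}\quad&\operatorname{val}(p_0)=\Delta_0+H+\operatorname{val}(p^*).\end{aligned}\tag{10}$$

**Step 3: Separability.** Let $A$ be the fraction of points $j$ with $p_0(j)=p^*(j)$. Let $D$ be the fraction with $(p_1(j),\dots,p_h(j))\ne0$. Both are linear in the revealed features. We use (10) and the fact that the coefficients of each $\Delta_i$ have absolute value at most $2n^2<H$.

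A positive instance has $p_0\ne p^*$. Hence $A\le1/2$, while $D=0$.

A negative instance with $p_0=p^*$ has $A=1$. If instead $p_0\ne p^*$, the encodings differ in some digit. Then some $p_i$ with $i\ge1$ is nonzero, and $D\ge1/2$.

The score $3-4A-8D$ is therefore at least $1$ on all positives and at most $-1$ on all negatives. Scale the constant feature by $3^{-1/2}$ and the others by $(3J)^{-1/2}$. Then $\|x_S\|\le1$ and $\|w_S\|^2=27+48+192<20^2$. The stream belongs to $\mathcal C(d,\pi,1/20,0)$.

**Step 4: Simulation.** Suppose that we receive tuples $(\alpha,c_0,\dots,c_h)$. Either every $(\alpha,c_i)$ is an MLWE sample for $s_i$, or all $c_i$ are independent and uniform.

Draw independent vectors $\xi_i'$ with i.i.d. $N(0,n^2)$ coefficients. Round $c_i+\xi_i'$ to $\beta_i\in R$, and round $c_i-\xi_i'$ to $\beta_i'\in R$. Draw $p^*$, and form the mask with $\beta_i$ in place of $\langle s_i,\alpha\rangle+e_i$. Draw a label, and sample the polynomials according to Step 2 and (10), with $\Delta_i=\beta_i'-\beta_i$. No secret is needed.

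The sum and difference of two i.i.d. centered Gaussians are independent. On genuine samples, $\beta_i$ and $\beta_i'$ thus equal $\langle s_i,\alpha\rangle$ plus independent rounded $N(0,2n^2)$ noise. The simulation is exact up to the conditioning handled in S3.

On uniform samples, $\Delta_i$ depends only on $\xi_i'$ and the fractional part of $c_i$. The integer part of $c_i$ is uniform and independent of both. Hence the mask is independent of $(p^*,\Delta_0,\dots,\Delta_h)$. Given the mask, a positive instance therefore has a uniform $p_0$ and $p_1=\dots=p_h=0$.

Now fix the mask and the polynomial $p_0$ of a negative instance, where $p_0$ is also uniform.

- The event $p^*=p_0$ has probability $q^{-2\ell}$.
- A coefficient of $\Delta_i$ vanishes if that coefficient of $c_i$ is within $1/4$ of an integer and that of $\xi_i'$ is within $1/4$ of zero. This has probability $\Omega(1/n)\ge1/q$, independently across coefficients.
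- Given $p^*=p_0$ and $\Delta_1=\dots=\Delta_h=0$, each $p_i$ with $i\ge1$ is zero with probability $q^{-\ell}$, independently.

Multiplying these bounds and using (3), we obtain

$$\nu_-\ \ge\ q^{-2\ell(h+1)}\,\nu_+\ \ge\ 2^{-6\ell\lambda^2}\nu_+\ \ge\ \sqrt\pi\,\nu_+.$$

By S3, the two kinds of tuples can be distinguished with advantage $0.8$.

Finally, given a single MLWE challenge, place it at a uniformly random index in $\{0,\dots,h\}$. Fill the earlier indices with uniform values, and fill the later ones using secrets of our own. This hybrid argument gives advantage at least $0.8/(h+1)\ge1/n$. ∎
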